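\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{remark}\newtheorem*{remark}{{\bf Remark}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Gl}{\mathsf{G}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Data Requirement for Phylogenetic Inference from Concatenated Loci: A Transition in the Number of Species}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A concatenation method infers a species tree from the site patterns of $m$ loci of length $k$, pooled without regard to their locus of origin. We determine what this pooling costs under the multispecies coalescent with Jukes--Cantor substitutions. We assume mutation rates bounded above and below, bounded branch lengths, and no long runs of short branches; no molecular clock is needed. Let $f\to0$ be the shortest branch length, and let $k$ and the number of species $n$ be at most polynomial in $1/f$. If the loci are kept apart, order $1/f+1/(f^2\sqrt k)$ of them are necessary and sufficient, in the worst case, to resolve four nearby species. We prove that when $n$ is below a constant times $\log(1/f)$, every concatenation method needs order $1/f^2$ loci, so that a long locus is worth no more than a bounded number of unlinked sites. When $n$ is above a larger constant times $\log(1/f)$, pooling costs only a constant factor. The reason is that concatenation can then be undone: a polynomial-time algorithm sorts the shuffled columns back into their loci. The same bounds hold for the entire tree, up to a factor polynomial in $n$.
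\end{abstract}

\section{Introduction}

The species tree of $n$ species is usually estimated from many loci, and incomplete lineage sorting gives each locus its own gene tree. The standard model for this is the multispecies coalescent (MSC) \cite{RY}. A long-standing question is whether one may \emph{concatenate}, that is, pool the sites and forget which locus each came from; see \cite{BH} for a survey. Unpartitioned maximum likelihood, parsimony, distance methods and SVDquartets \cite{CK} all see the data only through the pooled counts of site patterns. The first of these is known to be inconsistent under the MSC \cite{RS}, but that is a defect of one estimator. This paper asks how much information the pooled counts themselves have lost.

We measure the loss by the number $m$ of loci of length $k$ that are needed to resolve a branch of length $f$. Dasarathy, Nowak and Roch \cite{DNR} proved that the Jukes--Cantor correction of the expected concatenated Hamming distance is additive on the species tree. Their algorithm METAL therefore succeeds with $O(f^{-2})$ loci for every $k\ge1$. They asked whether longer loci allow one to do better, and whether one procedure can be optimal for all $k$. Mossel and Roch \cite{MR17} showed that the tradeoff for distance estimation under a molecular clock is $m\asymp1/(f^2\sqrt k)$, for $k$ a power of $1/f$ below $f^{-2}$. Dasarathy, Mossel, Nowak and Roch \cite{DMNR} attained this rate without a clock, up to logarithmic factors, when $k$ grows at least like a power of $1/f$. Both algorithms examine the loci one at a time. Zhu and Yang \cite{ZY} compared the efficiency of several specific pooled and unpooled estimators for three species. To our knowledge it has remained open whether \emph{any} concatenation method can improve on the $f^{-2}$ of METAL.

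We show that the answer depends on the number of species, and that it changes when $n$ is of order $\log(1/f)$. All our results concern the Jukes--Cantor model with mutation rates bounded above and below.

First, we prove a lower bound for all concatenation methods at once (Theorem~\ref{thm:lower}). A method that uses $d$ pooled counts needs order $f^{-2}$ loci unless $d\log(mk+1)$ is at least of order $1/f$. There are only $4^n$ site patterns. So for $n\le\frac12\log(1/f)$ and $k$ polynomial in $1/f$, no concatenation method has a better dependence on $f$ than METAL. At $k=f^{-2}$, pooling then squares the number of loci required.

Second, we prove that with more species, pooling loses essentially nothing (Theorem~\ref{thm:sort}). Suppose that the species tree has bounded branch lengths and no long runs of short branches. If $n$ exceeds a constant times $\log(mk)$ and $m$ exceeds a constant times $\log n$, then with high probability every site can be returned to its locus, in polynomial time. The two results together give matching bounds on both sides of the transition (Theorem~\ref{thm:main}). In particular, species far from a short branch can reduce the number of loci that concatenation needs for that branch from $f^{-2}$ to $f^{-1}$.

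The second result is also a statement about phylogenetic mixtures. Mossel and Roch \cite{MR12}, building on Steel and Sz\'ekely \cite{SS}, sorted the sites of a mixture of large trees by counting agreements over many close pairs of leaves, and we borrow that idea. Their theorem treats a fixed number of very different trees, and they posed the case of similar trees as an open problem. Rhodes and Sullivant \cite{RhS} proved generic identifiability for exponentially many components that share deep splits, and noted that coalescent mixtures violate this assumption. Here the components are independent MSC gene trees of one species tree, and their number may be exponential in $n$.

\section{Preliminaries and Notation}

\subsection{The Species Tree}

We use the model of \cite{DNR}. The species tree $S$ is a rooted binary tree with $n\ge4$ leaves. A branch $e$ has length $\tau_e$ in coalescent units and mutation rate $\mu_e\in[\mu_L,\mu_U]$, where $\mu_L>0$. Above the root is a population of infinite length whose rate lies in the same interval. It is convenient to write $\lambda_e=\frac43\mu_e$, and likewise $\lambda_L$ and $\lambda_U$. The \emph{$\lambda$-length} of a path is $\sum\lambda_e\tau_e$, and $\lambda_{AB}$ is the $\lambda$-length of the path between leaves $A$ and $B$.

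Fix $g\ge1$ and an integer $R\ge3$. We call $S$ \emph{regular} if every branch has length at most $g$ and every path of $R$ branches has total length at least $1$. A regular tree may have order $n$ arbitrarily short branches. Let $\mathcal S(n,f)$ be the set of regular trees on $n$ leaves with $\tau_e\ge f$ for all $e$.

The letters $c$ and $K$ denote positive constants that may change from line to line. Unless we say otherwise, they depend only on $\mu_L,\mu_U,g,R$. Logarithms are natural.

\subsection{The Gene Trees and the Sequences}

Under the MSC one lineage starts at each leaf and moves toward the root. Any two lineages in the same population merge at rate $1$. The $m$ loci have independent gene trees $G^{(1)},\dots,G^{(m)}$. Given these, the \emph{columns} $\chi^{ij}\in\{\mathtt{A,C,G,T}\}^n$, $i\in[m]$, $j\in[k]$, are independent, and $\chi^{ij}$ is drawn from the Jukes--Cantor model on $G^{(i)}$. Thus the root state is uniform, and an edge of $\lambda$-length $\ell$ has transition matrix
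\begin{equation}\label{eq:JC}
\Pi+e^{-\ell}(\mathrm{Id}-\Pi),
\end{equation}
where every entry of $\Pi$ is $1/4$.

For a column $x$, put $\kappa_{AB}(x)=1$ if $x_A=x_B$, and $\kappa_{AB}(x)=-1/3$ otherwise. Once the lineages of $A$ and $B$ are in a common population, they wait a time $T_{AB}\sim\mathrm{Exp}(1)$ before merging. Let $Z_{AB}$ be the $\lambda$-length of this wait. It is a deterministic function of $T_{AB}$, with slope between $\lambda_L$ and $\lambda_U$. We have
\begin{equation}\label{eq:theta}
\theta_{AB}:=\E[\kappa_{AB}(\chi)\mid G]=e^{-\lambda_{AB}-2Z_{AB}},
\qquad
\frac{e^{-\lambda_{AB}}}{1+2\lambda_U}\le s_{AB}:=\E\,\theta_{AB}\le e^{-\lambda_{AB}}.
\end{equation}
Let $\widehat s_{AB}$ be the average of $\kappa_{AB}$ over all $mk$ columns. The METAL distance is $-\frac34\log\widehat s_{AB}$. Hoeffding's inequality, applied to the $m$ loci, gives
\begin{equation}\label{eq:hoeff}
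\Prob\big[|\widehat s_{AB}-s_{AB}|>\zeta\big]\le2e^{-m\zeta^2/2}.
\end{equation}

\subsection{Two Observation Models and the Inference Problem}

The \emph{labelled data} are the array $(\chi^{ij})$. The \emph{concatenated data} are the multiset of its $mk$ columns, or equivalently the counts of the $4^n$ site patterns. A \emph{concatenation method} is any function of the concatenated data, possibly randomized and with no limit on its running time. A method that uses the locus boundaries or the order of the columns is not a concatenation method in this sense.

We consider two tasks. In the \emph{tree problem} one must output the unrooted topology of $S$. In the \emph{quartet problem} one must output the unrooted topology of four given leaves whose pairwise distances are at most $\Delta$ coalescent units, where $\Delta\ge3$ is fixed. The sequences of all $n$ species are available in both tasks.

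For either task, $m_{\rm lab}(n,f,k)$ is the least $m$ for which some method using labelled data succeeds with probability at least $2/3$ on every admissible $S\in\mathcal S(n,f)$. We define $m_{\rm cat}(n,f,k)$ in the same way for concatenation methods. Finally, we set
\[
m_*=\frac1f+\frac1{f^2\sqrt k}.
\]

\section{Main Results}

We treat few species first and many species second. We then combine the two cases.

\subsection{The Number of Species Is Small}\label{sec:small}

Let $S_0$ be a species tree, binary except at one vertex, in which three leaves $A,B,C$ are joined to that vertex by branches of length $1$. Suppose that the branch above this vertex, which we call the \emph{stem}, also has length $1$, and that these four branches have a common rate $\mu$. The rest of the tree is arbitrary.

For $0<f\le1/8$, form $S_{AB}$ by fusing the top $f$ units of the branches leading to $A$ and $B$ into one branch of rate $\mu$. Form $S_{AC}$ in the same way. These two trees have different unrooted topologies.

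A \emph{vector of $d$ pooled counts} is a statistic
\[
\Psi=\sum_{i\in[m],\,j\in[k]}\psi(\chi^{ij}),\qquad \psi:\{\mathtt{A,C,G,T}\}^n\to\{0,1\}^d,
\]
where the function $\psi$ is arbitrary but fixed in advance.

\begin{theorem}\label{thm:lower}
There is a constant $K$, depending only on $\mu$, with the following property. For all $n\ge4$, $f\le1/8$ and $m,k,d\ge1$, and every vector $\Psi$ of $d$ pooled counts, the total variation distance between the laws of $\Psi$ under $S_{AB}$ and $S_{AC}$ is at most
\[
Kf\left(\sqrt m+d\log(mk+1)\right).
\]
\end{theorem}

The coefficient of $\sqrt m$ does not depend on $k$, $d$ or $n$. So, as long as $d\log(mk+1)\le c/f$, any method based on $\Psi$ needs $m\ge cf^{-2}$. Taking $d=4^n$ covers all concatenation methods. Taking $d=256\binom n4$ covers all methods built on the pattern counts of quartets, and for these the bound applies to polynomially many species.

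The proof is in Appendix~\ref{app:lower}. Only a fraction of about $f$ of the loci have a coalescence in the short branch. The pattern distribution of such a locus is a bounded signed combination of the pattern distributions of four ordinary loci. We show that any bounded test of the pooled counts responds almost linearly to the pattern distribution of a single locus, with an error controlled by the entropy of the counts. A special locus therefore has little more influence on the test than an ordinary one.

\subsection{The Number of Species Is Large}\label{sec:large}

Two sites of one locus share their coalescence times. For each close pair of leaves, the events that the pair agrees at the first site and at the second site are therefore positively correlated. Sites of different loci are independent. A large tree contains many close pairs, and we add up their evidence. Put
\[
a=\frac{e^{-7g\lambda_U}}{1+2\lambda_U},\qquad
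v=(1-e^{-1})e^{-2}\left(\frac a4\,e^{-2\lambda_U}\big(1-e^{-2\lambda_L}\big)\right)^2,\qquad
w(s)=\max\Big\{s-\frac a2,\,0\Big\}.
\]
For two columns $x$ and $y$, define
\begin{equation}\label{eq:score}
\Gamma(x,y)=\frac1n\sum_{P}w(\widehat s_P)\,\big(\kappa_P(x)-\widehat s_P\big)\big(\kappa_P(y)-\widehat s_P\big),
\end{equation}
where $P$ ranges over unordered pairs of leaves. List the $mk$ columns in any order, join two of them if $\Gamma\ge av/8$, and output the connected components. We call this algorithm SMELT (\underline{S}eparation of \underline{M}ixed sit\underline{E}s into \underline{L}oci by \underline{T}hresholding). It is a concatenation method. It takes $O(n^2m^2k^2)$ operations and needs only the bounds $\mu_L,\mu_U,g$.

\begin{theorem}\label{thm:sort}
Let $S$ be regular and $0<\epsilon\le1/2$. If
\[
n\ge K\log(mk/\epsilon)\qquad\text{and}\qquad m\ge K\log(n/\epsilon),
\]
then with probability at least $1-\epsilon$ the components returned by SMELT are exactly the $m$ loci.
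\end{theorem}

Theorem~\ref{thm:sort} is proved in Appendix~\ref{app:sort}. Its conditions do not involve $f$.

\begin{remark}
Suppose that we list the recovered loci, and the sites within each, in uniformly random order. By exchangeability, the resulting array is within $\epsilon$ of the labelled data in total variation. Under the conditions of Theorem~\ref{thm:sort}, any analysis of labelled data can thus be imitated by a concatenation method, with an additional error probability of at most $\epsilon$. This includes the estimation of gene trees, divergence times and population sizes.
\end{remark}

\subsection{The Data Requirement}

To compare the two observation models we need the data requirement for labelled data. The rate $m_*$ is due to \cite{MR17,DMNR}. We need it for all $k$ and all methods, without a clock and without logarithmic losses, so we give a short proof in Appendix~\ref{app:lab}.

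\begin{theorem}\label{thm:lab}
Let $f\le1/8$, $k\ge1$ and $0<\epsilon\le1/2$.
\begin{enumerate}
\item[(a)] Suppose that all branches of $S$ have length at least $f$. The topology of four leaves with pairwise distances at most $\Delta$ can be found from their labelled sequences in polynomial time, with probability at least $1-\epsilon$, provided that $m\ge Ke^{4\mu_U\Delta}\,m_*\log(1/\epsilon)$.
\item[(b)] A method that uses labelled data and identifies each of $S_{AB}$ and $S_{AC}$ with probability at least $2/3$ needs $m\ge c\,m_*$, where $c$ depends only on $\mu$.
\end{enumerate}
\end{theorem}

Our main conclusion is the following. It is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
There are constants $c,K>0$, depending only on $\mu_L,\mu_U,g,R,\Delta$, such that the following hold for the quartet problem on $\mathcal S(n,f)$, for all $n\ge4$, $f\le1/8$ and $k\ge1$.
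\begin{enumerate}
\item[(a)] $c\,m_*\le m_{\rm lab}\le Km_*$.
\item[(b)] If $4^n\log(k/f)\le c/f$, then $cf^{-2}\le m_{\rm cat}\le Kf^{-2}$.
\item[(c)] If $n\ge K\log(k/f)$, then $c\,m_*\le m_{\rm cat}\le K(m_*+\log n)$.
\end{enumerate}
For the tree problem the same statements hold with each upper bound multiplied by $n^K$. All the upper bounds are attained in polynomial time.
\end{theorem}

For example, let $k=\lceil f^{-2}\rceil$ and $f\to0$. With at most $\frac12\log(1/f)$ species, concatenation needs order $f^{-2}$ loci even for one quartet. With $K'\log(1/f)$ species, for a large constant $K'$, it needs only order $f^{-1}$ loci for that quartet, and $f^{-1}\log^{O(1)}(1/f)$ loci for the whole tree.

\section{Discussion}

The question in \cite{DNR} of whether a single procedure is optimal for all locus lengths has two answers among concatenation methods. On small trees, for polynomially long loci, no such method improves on the $f^{-2}$ of METAL, however it is designed. This includes the exact MSC likelihood of the pooled counts. On large regular trees, SMELT followed by the test of Theorem~\ref{thm:lab} attains the tradeoff for labelled data. Theorem~\ref{thm:lower} also shows that this gain cannot come from quartet pattern counts while $n\le f^{-1/5}$. In that range it requires patterns that involve more species at once.

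The results have limitations. The constant in Theorem~\ref{thm:sort} is large when mutation rates are small, so we do not offer SMELT as a practical tool. As in \cite{DNR}, loci do not recombine and mutation rates do not vary between loci. We have not tried to optimize the factor $n^K$ in the tree problem.

Two questions seem natural. (A) Theorem~\ref{thm:main} locates the transition up to a constant factor in $n$. For a given family of species trees, does the exponent of $f$ jump at one value of $n/\log(1/f)$? (B) Regularity excludes a single very large radiation, in which all pairs of leaves depend on the same few deep coalescences. How many species does concatenation need in that case?

\appendices

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this appendix $\lambda=\frac43\mu$, and constants depend only on $\mu$. By symmetry and the triangle inequality, it suffices to compare $S_{AB}$ with $S_0$.

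Let $\Gl_0$ be the law of the gene tree under $S_0$. Let $\Gl_1$ be its law under $S_{AB}$, conditioned on $A$ and $B$ merging in the short branch. That event has probability $\sigma=1-e^{-f}\le f$. On its complement three lineages enter the stem, just as in $S_0$. The law of the gene tree under $S_{AB}$ is therefore
\begin{equation}\label{eq:mix}
(1-\sigma)\Gl_0+\sigma\Gl_1.
\end{equation}
Let $P_0$ and $P_1$ be the laws on $\mathbb Z^d$ of the contribution $\sum_j\psi(\chi^{ij})$ of one locus, under $\Gl_0$ and $\Gl_1$. Put $Q=(1-\sigma)P_0+\sigma P_1$ and $\beta=d\log(mk+1)$. With $*$ denoting convolution, we will show that
\begin{equation}\label{eq:goal}
\|Q^{*m}-P_0^{*m}\|_1\le K\sigma(\sqrt m+\beta).
\end{equation}
The left side is at most $\min\{2,2m\sigma\}$, so we may assume that $m\ge4$ and $\sigma\sqrt m\le1$. The argument uses three claims, which are proved afterwards.

\medskip\noindent\underline{Step 1: Reduction to one locus.}
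Let $M=\lfloor m/4\rfloor$ and $\nu=P_0^{*M}$. We have
\[
Q^{*m}-P_0^{*m}=\sigma\sum_{i=0}^{m-1}(P_1-P_0)*Q^{*i}*P_0^{*(m-1-i)}.
\]
Expand $Q^{*i}$ as a mixture. The number of its factors that equal $P_1$ is binomial, and it exceeds $m/4$ with probability at most $4\sigma$. Otherwise $Q^{*i}*P_0^{*(m-1-i)}$ contributes at least $3m/4-1\ge2M$ factors $P_0$. Convolution with a probability measure does not increase the $\ell^1$ norm. Hence
\begin{equation}\label{eq:tele}
\|Q^{*m}-P_0^{*m}\|_1\le\sigma m\big(\|(P_1-P_0)*\nu*\nu\|_1+8\sigma\big).
\end{equation}
Let $\varphi:\mathbb Z^d\to[-1,1]$ be the sign of $(P_1-P_0)*\nu*\nu$. Put $h(x)=\E\,\varphi(x+V+V')$, where $V,V'\sim\nu$ are independent. The norm on the right of \eqref{eq:tele} equals $P_1h-P_0h$, where $Ph$ denotes the mean of $h$ under $P$. Since $\sigma^2m\le\sigma\sqrt m$, \eqref{eq:goal} will follow from
\begin{equation}\label{eq:one}
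|P_1h-P_0h|\le K\Big(\frac1{\sqrt m}+\frac\beta m\Big).
\end{equation}

Let $\nu_x$ be the translate of $\nu$ by $x\in\mathbb Z^d$, and put $|x|_\nu=\|\sqrt{\nu_x}-\sqrt\nu\|_2$. This function of $x$ is symmetric and subadditive. By Parseval's identity there is a probability measure $\rho$ on $[-\pi,\pi]^d$ such that every random $Y\in\mathbb Z^d$ satisfies
\begin{equation}\label{eq:pars}
\E|Y|_\nu^2=2\int\big(1-\re\E\, e^{\mathrm i\langle\omega,Y\rangle}\big)\,d\rho(\omega).
\end{equation}
Its density is proportional to the squared modulus of the Fourier transform of $\sqrt\nu$.

\begin{claim}\label{cl:smooth}
Let $X,X'\sim P_0$ be independent. Then
\begin{enumerate}
\item[(a)] $\Var h(X)\le4/m$;
\item[(b)] $\E|X-X'|_\nu^2\le8\beta/m$;
\item[(c)] $|h(z+x+y)-h(z+x)-h(z+y)+h(z)|\le4|x|_\nu|y|_\nu$ for all $x,y,z\in\mathbb Z^d$.
\end{enumerate}
\end{claim}

\medskip\noindent\underline{Step 2: Sliding the coalescence into the stem.}
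Measure heights in coalescent units upward from $A,B,C$, so that the stem is the interval $[1,2]$. In a gene tree $G\sim\Gl_1$, the lineages of $A$ and $B$ merge at a height $t_1\in[1-f,1]$. Let $t_2\in[1,2]$ be the height at which the merged lineage joins that of $C$, with $t_2=\infty$ if this does not happen in the stem.

For $0\le t\le1/4$, define $G_t$ by replacing $t_1$ with $t_1+t$. If $t_2\le3/2$, also replace $t_2$ with $t_2+t$. Let $p_t$ be the law of a column on $G_t$.

\begin{claim}\label{cl:slide}
\begin{enumerate}
\item[(a)] If $t\in[f,1/4]$ is independent of $G$ and has density at most $b$, then the law of $G_t$ is at most $2e^3b\,\Gl_0$.
\item[(b)] For each $G$, $p_t$ is a polynomial of degree at most $3$ in $u=e^{-\lambda t}$.
\item[(c)] For each $G$ and each column $x$, $|\log(p_t(x)/p_0(x))|\le Kt$.
\end{enumerate}
\end{claim}

Let $J=[e^{-\lambda/4},1]$ and $J'=[e^{-\lambda/4},e^{-\lambda/8}]$. For $u=e^{-\lambda t}\in J$, let $q(u)$ be the law of $\psi(\chi)$ when $\chi\sim p_t$. It depends on $G$. We write $X_u$ for a variable with conditional law $q(u)^{*k}$. At $u=1$ its unconditional law is $P_1$. If $u$ is independent of $G$ and has a bounded density on $J'$, then Claim~\ref{cl:slide}(a) gives
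\begin{equation}\label{eq:dom}
\text{law of }X_u\ \le\ KP_0.
\end{equation}

Let $u,u'$ be independent and uniform on $J'$. Let $X_u$ and $X_{u'}$ be conditionally independent given $G,u,u'$, and put
\[
\mathcal D(G)=\E\big[\,|X_u-X_{u'}|_\nu^2\ \big|\ G\big].
\]
Take $X'\sim P_0$ independent of all these variables. By subadditivity, \eqref{eq:dom} and Claim~\ref{cl:smooth}(b),
\begin{equation}\label{eq:D}
\E\,\mathcal D(G)\le4\,\E|X_u-X'|_\nu^2\le K\beta/m.
\end{equation}

\medskip\noindent\underline{Step 3: Extrapolation.}
The bound \eqref{eq:D} concerns whole loci and values $u\in J'$. We need it for parts of loci, and on all of $J$.

\begin{claim}\label{cl:scalar}
Let $z$ be a complex polynomial of degree at most $3$ with $|z|\le1$ on $J$. Put $\eta=1-|\E\,z(u)^k|^2$, where $u$ is uniform on $J'$. For all $z_1,z_2$ in the convex hull of $z(J)$ and all integers $0\le j\le k$,
\[
1-\re\big[(z_1\bar z_2)^j\big]\le K\eta.
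\]
\end{claim}

Fix $G$. Let $q,q'$ lie in the convex hull of $\{q(u):u\in J\}$. Take independent variables $\xi_1,\dots,\xi_k\sim q$ and $\xi_1',\dots,\xi_k'\sim q'$, and put $Y_j=\sum_{i\le j}(\xi_i'-\xi_i)$.

For each $\omega$, the characteristic function of $q(u)$ at $\omega$ is a polynomial in $u$ to which Claim~\ref{cl:scalar} applies, by Claim~\ref{cl:slide}(b). Integrate the resulting inequality against $\rho$, and use \eqref{eq:pars} on both sides. This gives
\begin{equation}\label{eq:Y}
\E|Y_j|_\nu^2\le K\mathcal D(G)\qquad(0\le j\le k).
\end{equation}

\medskip\noindent\underline{Step 4: The response to one locus is almost affine.}
Keep $G,q,q'$ fixed, and write $\Phi(q)$ for the mean of $h$ under $q^{*k}$. We show that, for $0\le\alpha\le1$,
\begin{equation}\label{eq:affine}
\big|\Phi((1-\alpha)q+\alpha q')-(1-\alpha)\Phi(q)-\alpha\Phi(q')\big|\le K\mathcal D(G).
\end{equation}
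Let $F(j)=\E\,h(\xi_1+\dots+\xi_k+Y_j)$. This is the mean of $h$ when $j$ sites are drawn from $q'$ and the rest from $q$. For $0\le j-l\le j+l\le k$, apply Claim~\ref{cl:smooth}(c) with
\[
z=\xi_1+\dots+\xi_k+Y_{j-l},\qquad x=Y_j-Y_{j-l},\qquad y=Y_{j+l}-Y_j.
\]
Both $z+x$ and $z+y$ contain exactly $j$ sites drawn from $q'$. Both $x$ and $y$ are distributed as $Y_l$. By Cauchy--Schwarz and \eqref{eq:Y},
\[
|F(j+l)-2F(j)+F(j-l)|\le4\,\E|Y_l|_\nu^2\le K\mathcal D(G).
\]
Put $F_0(j)=F(j)-(1-j/k)F(0)-(j/k)F(k)$. It has the same second differences as $F$, and it vanishes at $0$ and $k$. Choose $j$ to maximize $|F_0|$, and take $l=\min\{j,k-j\}$. One of $F_0(j\pm l)$ is zero, so $2|F_0(j)|\le|F_0(j)|+K\mathcal D(G)$. Thus $\max|F_0|\le K\mathcal D(G)$.

Finally, $\Phi((1-\alpha)q+\alpha q')=\E F(N)$ with $N\sim\mathrm{Bin}(k,\alpha)$. The left side of \eqref{eq:affine} is therefore $|\E F_0(N)|$, which proves \eqref{eq:affine}.

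\medskip\noindent\underline{Step 5: Conclusion.}
Cut $J'$ into seven equal intervals. Independently of $G$, choose $u_1,\dots,u_4$ uniformly in the first, third, fifth and seventh. These points are separated by a constant. Lagrange interpolation and Claim~\ref{cl:slide}(b) give
\[
q(1)=\sum_{i=1}^4b_i\,q(u_i),\qquad\sum_ib_i=1,\qquad|b_i|\le K.
\]
Move the terms with $b_i<0$ to the left side, and divide by the sum of the positive $b_i$. This expresses one distribution in two ways as a convex combination of at most four points of the curve $q(\cdot)$. Applying \eqref{eq:affine} at most three times to each combination, we obtain
\[
\Big|\Phi(q(1))-\sum_ib_i\,\Phi(q(u_i))\Big|\le K\mathcal D(G).
\]
Now $P_1h=\E\,\Phi(q(1))$ and $\sum b_i=1$. Hence
\[
|P_1h-P_0h|\le K\sum_i\E\big|h(X_{u_i})-P_0h\big|+K\,\E\,\mathcal D(G).
\]
By \eqref{eq:dom} and Claim~\ref{cl:smooth}(a), each term of the sum is at most $K/\sqrt m$. Together with \eqref{eq:D}, this proves \eqref{eq:one} and the theorem. \qed

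\subsection{Proof of Claim~\ref{cl:smooth}}

Part (a) is the usual projection bound for a function of independent variables. Let $X^0,\dots,X^{2M}$ be independent with law $P_0$, and let $W=\varphi(\sum_iX^i)$. Then $\E[W\mid X^i]=h(X^i)$. The centered variables $h(X^i)-P_0h$ are the projections of $W$ onto mutually orthogonal subspaces. So $(2M+1)\Var h(X)\le\Var W\le1$.

Part (b) uses the entropy method for random walks \cite{KV,BDKY}. The squared Hellinger distance $\|\sqrt p-\sqrt{p'}\|_2^2$ is at most $D_{\rm KL}(p\|p')$. Also, the mean squared distance between two independent copies of a random vector is at most twice its mean squared distance to any fixed point. Hence
\[
\E|X-X'|_\nu^2=\E\|\sqrt{\nu_X}-\sqrt{\nu_{X'}}\|_2^2
\le2\,\E\|\sqrt{\nu_X}-\sqrt{P_0*\nu}\|_2^2
\le2\,\E\,D_{\rm KL}(\nu_X\|P_0*\nu).
\]
The last expectation is the mutual information $I(X^0;\Sigma)$, where $\Sigma=X^0+\dots+X^M$. Since the $X^i$ are independent and identically distributed,
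\[
(M+1)\,I(X^0;\Sigma)\le I(X^0,\dots,X^M;\Sigma)=H(\Sigma).
\]
The sum $\Sigma$ takes values in $\{0,\dots,mk\}^d$, so $H(\Sigma)\le\beta$. As $M+1\ge m/4$, part (b) follows.

For part (c), the second difference equals
\[
\sum_{x',y'}\varphi(z+x'+y')\,(\nu_x-\nu)(x')\,(\nu_y-\nu)(y').
\]
Its absolute value is at most $\|\nu_x-\nu\|_1\|\nu_y-\nu\|_1$, and $\|\nu_x-\nu\|_1\le2|x|_\nu$ by Cauchy--Schwarz. \qed

\subsection{Proof of Claim~\ref{cl:slide}}

(a) Let $t_1',t_2'$ be the two heights in $G_t$. Since $t\ge f$, the first merger now lies in the stem. Condition on $t_1$. On $[1,2]$ the density of $t_2$ is at most $1$. The maps $(t,t_2)\mapsto(t_1+t,t_2+t)$ and $(t,t_2)\mapsto(t_1+t,t_2)$ both preserve area. So $(t_1',t_2')$ has density at most $2b$ on $\{1\le t_1'\le t_2'\le2\}$. On the event $t_2'=\infty$, the density of $t_1'$ is at most $b$.

Under $\Gl_0$, the histories in which $A$ and $B$ merge first, in the stem, have density
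\[
e^{-3(t_1'-1)}\,e^{-(\min\{t_2',2\}-t_1')}\ge e^{-3}
\]
in both cases. Given the history up to height $2$, the rest of the gene tree has the same conditional law for $G_t$ as under $\Gl_0$, because it depends only on which lineages leave the stem. This proves (a).

(b) Passing from $G$ to $G_t$ adds $\lambda t$ to the $\lambda$-lengths of two or three pendant edges. It subtracts $\lambda t$ from the edge above the highest moved vertex, which exists because $n\ge4$. No other edge changes. By \eqref{eq:JC}, $p_t$ is a linear combination of $u^{-1},1,u,u^2,u^3$.

In the coefficient of $u^{-1}$, each changed pendant edge carries the matrix $\Pi$, and the shortened edge carries a multiple of $\mathrm{Id}-\Pi$. The probability of the leaf states below the shortened edge then does not depend on the state at its lower end. Since $\mathrm{Id}-\Pi$ annihilates constant vectors, this coefficient is zero.

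(c) Each of the at most four changing edges has $\lambda$-length at least $\lambda/4$ for all $t\in[0,1/4]$. For $\ell\ge\lambda/4$, the entries of \eqref{eq:JC} have bounded logarithmic derivative in $\ell$. The probability $p_t(x)$ is a sum of positive products, each with at most four changing factors. This gives (c). \qed

\subsection{Proof of Claim~\ref{cl:scalar}}

We use two classical facts about real polynomials of degree at most $6$ \cite{BE}. By the Remez inequality, the maximum modulus on $J$ is at most $K$ times the supremum on any subset of $J$ of measure at least $|J'|/2$. By Markov's polynomial inequality, the maximum modulus of the derivative on $J$ is at most $K$ times that of the polynomial.

The left side of the claim is at most $2$, so we may assume that $\eta$ is less than a small constant. Since $|\E z(u)^k|\ge1-\eta$, there is a real $\phi$ with
\begin{equation}\label{eq:avg}
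\E\big[1-\re\big(e^{-\mathrm i\phi}z(u)^k\big)\big]\le\eta.
\end{equation}

We first bound the modulus. By \eqref{eq:avg}, $|z|^k\ge1-2\eta$ on at least half of $J'$. On that set $1-|z|^2\le-2\log|z|\le8\eta/k$. The Remez inequality, applied to $1-|z|^2$, gives
\begin{equation}\label{eq:mod}
1-|z|^2\le K\eta/k\quad\text{on }J.
\end{equation}
In particular $|z|^2\ge1/2$ on $J$.

Next let $\vartheta$ be a continuous argument of $z$ on $J$. Then $\vartheta'=\im(z'\bar z)/|z|^2$, and the numerator is a real polynomial of degree at most $5$. Let $N$ be its maximum modulus on $J$, so that $|\vartheta'|\le2N$. We claim that $N\le K\sqrt\eta/k$, and we may suppose that $N>0$.

By the two polynomial inequalities, there is an interval $J''\subset J'$ of length at least $c$ on which $|\vartheta'|\ge cN$. The function $k\vartheta-\phi$ maps $J''$ monotonically onto an interval $\mathcal I$ of length $\ell\ge ckN$. Note that $1-r\cos s\ge\frac12(1-\cos s)$ for all $r\in[0,1]$. So \eqref{eq:avg} and a change of variables give
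\[
\eta|J'|\ge\frac12\int_{J''}\big(1-\cos(k\vartheta-\phi)\big)\,du
\ge\frac1{4kN}\int_{\mathcal I}(1-\cos s)\,ds.
\]
The last integral is at least $\ell-2|\sin(\ell/2)|\ge c\min\{\ell,\ell^3\}$. Hence $\eta\ge c\min\{1,(kN)^2\}$. Since $\eta$ is small, $N\le K\sqrt\eta/k$.

Multiplying $z$ by a unit complex number changes neither $\eta$ nor $z_1\bar z_2$. We may therefore assume that $|\vartheta|\le K\sqrt\eta/k$ on $J$. With \eqref{eq:mod}, this gives
\[
\re z\ge1-K\eta/k,\qquad|\im z|\le K\sqrt\eta/k.
\]
These conditions are convex, so $z_1$ and $z_2$ satisfy them. For $j\le k$, the number $(z_1\bar z_2)^j$ then has modulus at least $1-K\eta$ and argument at most $K\sqrt\eta$ in absolute value. Its real part is at least $1-K\eta$. \qed

\section{Proof of Theorem~\ref{thm:sort}}\label{app:sort}

We compare $\Gamma$ with an idealized score whose terms split into a bounded number of independent families. Put $\gamma=av/32$, so that the threshold used by SMELT is $4\gamma$.

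\medskip\noindent\underline{Step 1: Close pairs.}
Draw $S$ in the plane and consider the $n$ paths between cyclically consecutive leaves. They use each of the $2n-2$ branches twice, so at least $n/2$ of them have at most $7$ branches. By \eqref{eq:theta}, at least $n/2$ pairs $P$ have $s_P\ge a$.

By regularity, a path of $\lambda$-length at most $\ell$ has fewer than $R(\ell/\lambda_L+1)$ branches. So at most $N(\ell)=2^{R(\ell/\lambda_L+1)}$ leaves lie within $\lambda$-distance $\ell$ of a given leaf.

Let $\mathcal P$ be the set of pairs with $s_P\ge a/4$. This set is not random. Its members have $\lambda_P\le\ell_0:=\log(4/a)$, so $|\mathcal P|\le K_0n$ with $K_0=N(\ell_0)$. Set $\zeta=\min\{a/4,\gamma/(16K_0)\}$, and choose a constant $t_0\ge2$ with $K_0e^{-t_0}\le\gamma/8$.

\medskip\noindent\underline{Step 2: The idealized score.}
For a column $x$ of locus $i$, put
\[
\tilde\kappa_P(x)=\kappa_P(x)\,\ind\{T_P^{(i)}\le t_0\},\qquad
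\tilde s_P=\E\,\tilde\kappa_P(x),\qquad
F_i=\frac1n\sum_{P\in\mathcal P}\ind\{T_P^{(i)}>t_0\}.
\]
Then $|\tilde s_P-s_P|\le e^{-t_0}$ and $\E F_i\le\gamma/8$. Define
\[
\tilde\Gamma(x,y)=\frac1n\sum_{P\in\mathcal P}w(s_P)\,\big(\tilde\kappa_P(x)-\tilde s_P\big)\big(\tilde\kappa_P(y)-\tilde s_P\big).
\]

Let $\mathcal E$ be the event that $|\widehat s_P-s_P|\le\zeta$ for all pairs $P$. By \eqref{eq:hoeff} it fails with probability at most $n^2e^{-cm}$. On $\mathcal E$, pairs outside $\mathcal P$ have weight zero in \eqref{eq:score}. The function $w$ is $1$-Lipschitz and at most $1$ on $[-1,1]$, and each centered factor is at most $2$ in absolute value. Comparing the two scores term by term, we find that on $\mathcal E$, for columns $x$ and $y$ of loci $i$ and $i'$,
\begin{equation}\label{eq:compare}
|\Gamma(x,y)-\tilde\Gamma(x,y)|\le K_0(8\zeta+4e^{-t_0})+2F_i+2F_{i'}\le\gamma+2F_i+2F_{i'}.
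\end{equation}

If $i\ne i'$, then $\E\tilde\Gamma(x,y)=0$. If $x$ and $y$ are different sites of one locus, they are independent given the gene tree. The covariance of $\tilde\kappa_P(x)$ and $\tilde\kappa_P(y)$ is then the variance of $\tilde\theta_P=\theta_P\ind\{T_P\le t_0\}$.

For $P\in\mathcal P$, let $\theta^\circ\ge\frac a4e^{-2\lambda_U}$ be the value of $\theta_P$ when $T_P=1$. We have $\tilde\theta_P\ge\theta^\circ$ when $T_P\le1$, and $\tilde\theta_P\le e^{-2\lambda_L}\theta^\circ$ when $T_P\ge2$. A variance is half the mean squared difference of two independent copies, so
\[
\Var\tilde\theta_P\ge\Prob[T_P\le1]\,\Prob[T_P\ge2]\,\big(\theta^\circ(1-e^{-2\lambda_L})\big)^2\ge v.
\]
By Step 1, two sites of one locus therefore satisfy
\begin{equation}\label{eq:signal}
\E\tilde\Gamma(x,y)\ge\frac1n\cdot\frac n2\cdot\frac a2\cdot v=8\gamma.
\end{equation}

\medskip\noindent\underline{Step 3: Independence.}
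View $S$, with its root population, as a continuous tree. The \emph{window} of a pair $P$ is the segment of coalescent length $t_0$ that rises from its most recent common ancestor in $S$. Its \emph{territory} is the union of its window and the path between its two leaves.

The territory of $P\in\mathcal P$ lies within $\lambda$-distance $\ell_0+\lambda_Ut_0$ of each leaf of $P$. So it meets the territories of at most $N(2\ell_0+2\lambda_Ut_0)^2$ other members of $\mathcal P$. Greedy coloring splits $\mathcal P$ into a constant number $K_1$ of classes, each with pairwise disjoint territories.

Fix one class and one locus $i$. We claim that the blocks
\begin{equation}\label{eq:blocks}
\Big(\ind\{T_P^{(i)}>t_0\},\ \big(\tilde\kappa_P(\chi^{ij})\big)_{j\in[k]}\Big)
\end{equation}
are independent as $P$ ranges over the class.

Order the pairs by decreasing distance from the top of their window to a fixed point far above the root. Suppose that the window of $P$ meets the subtree below the top of the window of another pair $P'$. It cannot contain that top, so it lies strictly below it, and $P$ precedes $P'$. It follows that, for each $P$, the truncated waiting times of the earlier pairs are determined by the coalescent in subtrees that do not meet the window of $P$. Whatever happens in those subtrees, the two lineages of $P$ enter its window as distinct lineages and merge at rate $1$. Hence the variables $\min\{T_P,t_0\}$ are independent.

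Now condition on the gene tree. If $T_P\le t_0$, the gene tree path between the leaves of $P$ stays inside the territory of $P$. These paths are therefore disjoint. Identify the alphabet with the group $\mathbb Z_2^2$. The Jukes--Cantor process then has independent increments on different edges, and $\kappa_P$ is a function of the sum of the increments along the path of $P$. So the blocks \eqref{eq:blocks} are conditionally independent. The conditional law of the block of $P$ depends almost surely only on $\min\{T_P,t_0\}$. This proves the claim.

\medskip\noindent\underline{Step 4: Conclusion.}
Different loci are independent. So, within each class, the terms of $F_i$ are independent and bounded, and so are the terms of $\tilde\Gamma(x,y)$ for any two fixed sites. Each class has at most $K_0n$ members. Apply Hoeffding's inequality to each of the $K_1$ classes, and take a union bound over loci and pairs of sites. Except with probability $K(mk)^2e^{-cn}$, we get
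\[
F_i\le\gamma/4\ \text{ for all }i,\qquad
|\tilde\Gamma(x,y)-\E\tilde\Gamma(x,y)|\le\gamma\ \text{ for all pairs of distinct sites}.
\]
Suppose that $\mathcal E$ also holds. By \eqref{eq:compare} and \eqref{eq:signal}, $\Gamma\ge5\gamma$ for two sites of the same locus, and $\Gamma\le3\gamma$ for sites of different loci. The graph built by SMELT is then the disjoint union of one clique for each locus.

The total failure probability is at most $K(mk)^2e^{-cn}+n^2e^{-cm}$. Under the conditions of the theorem this is at most $\epsilon$. \qed

\section{Proof of Theorem~\ref{thm:lab}}\label{app:lab}

\noindent\underline{Part (a).}
Theorem~3 of \cite{DNR} gives the following inequality, in our notation. If four leaves have the unrooted topology $AB|CD$ and all branches have length at least $f$, then
\[
s_{AC}s_{BD}=s_{AD}s_{BC},\qquad
\frac{s_{AB}s_{CD}}{s_{AC}s_{BD}}\ge1+2\lambda_L(1-e^{-f}).
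\]
For an integer $r\ge1$, let $s^{(r)}_P=\E\,\theta_P^r$. By \eqref{eq:theta}, this is the value of $s_P$ on the tree obtained by multiplying every mutation rate by $r$. Applying the same theorem to that tree gives
\begin{equation}\label{eq:gap}
s^{(r)}_{AC}s^{(r)}_{BD}=s^{(r)}_{AD}s^{(r)}_{BC},\qquad
\frac{s^{(r)}_{AB}s^{(r)}_{CD}}{s^{(r)}_{AC}s^{(r)}_{BD}}\ge1+\lambda_Lrf.
\end{equation}
If $rf\le1$, it therefore suffices to estimate the six numbers $s_P^{(r)}$ to relative error $crf$, and to choose the split with the largest product.

Put $\theta_*=e^{-\lambda_U\Delta}$, so that $e^{-\lambda_P}\ge\theta_*$ for all six pairs. Take
\[
r=\max\big\{1,\lfloor\min\{\theta_*\sqrt k,\,1/f\}\rfloor\big\}\ \ge\ \tfrac12\theta_*\min\{\sqrt k,\,1/f\}.
\]
In each locus choose $r$ disjoint blocks of $b=\lfloor k/r\rfloor$ sites. Let $U_P$ be the product of the $r$ block averages of $\kappa_P$. The blocks are independent given the gene tree, so
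\[
\E U_P=s_P^{(r)}\ge\frac{e^{-r\lambda_P}}{1+2r\lambda_U},\qquad
\E U_P^2\le\E\Big(\theta_P^2+\frac1b\Big)^r.
\]
If $r\ge2$, then $1/b\le2r/k\le2\theta_*^2/r$. Using $x^r\le e^{r(x-1)}$ for $x\ge0$, we get
\[
\E U_P^2\le e^{-2r\lambda_P}\,\E\Big(e^{-4\lambda_LT_P}+\frac2r\Big)^r
\le e^{2-2r\lambda_P}\,\E\exp\big(-r(1-e^{-4\lambda_LT_P})\big)
\le\frac Kr\,e^{-2r\lambda_P}.
\]
The last step uses $1-e^{-4\lambda_LT}\ge c\min\{T,1\}$. If $r=1$, we simply use $U_P^2\le1$. In both cases
\[
\E U_P^2\le K\theta_*^{-2}\,r\,(\E U_P)^2.
\]

Now use the median-of-means estimator: split the loci into order $\log(1/\epsilon)$ equal groups, average $U_P$ in each group, and take the median. By the inequalities of Chebyshev and Hoeffding, all six relative errors are at most $crf$ with probability at least $1-\epsilon$, once
\[
m\ge\frac{K\theta_*^{-2}}{rf^2}\log(1/\epsilon).
\]
The right side is at most $K\theta_*^{-3}m_*\log(1/\epsilon)$, and $\theta_*^{-3}=e^{4\mu_U\Delta}$.

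\medskip\noindent\underline{Part (b).}
Let $L_0$ and $L_1$ be the laws of the $k$ columns of one locus under $\Gl_0$ and $\Gl_1$. By \eqref{eq:mix}, their law under $S_{AB}$ is $L=(1-\sigma)L_0+\sigma L_1$. We show that $L^{\otimes m}$ and $L_0^{\otimes m}$ are at total variation distance less than $1/6$ when $m\le c\,m_*$. The same bound applies to $S_{AC}$, and the two bounds together prove (b).

This distance is at most $m\sigma\le mf$, which settles the case $k>f^{-2}$.

For $k\le f^{-2}$, let $G\sim\Gl_1$, and let $t$ be independent of $G$ and uniform on $[f,f+1/(8\sqrt k)]$. Then $t\le\min\{1/4,2/\sqrt k\}$. Claim~\ref{cl:slide}(a) gives $\E\,p_t^{\otimes k}\le K\sqrt k\,L_0$, while $L_1=\E\,p_0^{\otimes k}$. By Cauchy--Schwarz and Claim~\ref{cl:slide}(c),
\[
\sum\frac{L_1^2}{L_0}
\le K\sqrt k\sum\frac{(\E\,p_0^{\otimes k})^2}{\E\,p_t^{\otimes k}}
\le K\sqrt k\ \E\Big(1+\sum_xp_t(x)\Big(\frac{p_0(x)}{p_t(x)}-1\Big)^2\Big)^k
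\le K\sqrt k\ \E(1+Kt^2)^k\le K\sqrt k.
\]
Hence $D_{\rm KL}(L\|L_0)\le\sigma^2\sum(L_1-L_0)^2/L_0\le Kf^2\sqrt k$. By Pinsker's inequality, the distance between the $m$-fold products is at most $(Kmf^2\sqrt k)^{1/2}$. Since $m_*\le2/(f^2\sqrt k)$ in this case, the proof is complete. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\noindent\underline{Lower bounds.}
In the construction of Section~\ref{sec:small}, give every branch of $S_0$ length $1$ and rate $\mu_L$. Let a leaf $D$ be the sister of the clade $\{A,B,C\}$. Then $S_{AB}$ and $S_{AC}$ belong to $\mathcal S(n,f)$. The leaves $A,B,C,D$ are within distance $3$ of one another, and their topology differs between the two trees. A method for either task must therefore distinguish these trees.

Theorem~\ref{thm:lab}(b) gives $m_{\rm cat}\ge m_{\rm lab}\ge c\,m_*$. For part (b), apply Theorem~\ref{thm:lower} to the $d=4^n$ pattern counts. If $m\le cf^{-2}$, the total variation distance is at most
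\[
K\sqrt c+Kf\,4^n\log(k/f).
\]
Under the hypothesis of (b), this is less than $1/3$ when $c$ is small. No concatenation method can then succeed with probability $2/3$ on both trees.

\medskip\noindent\underline{Upper bounds in (a) and (b).}
For the quartet problem with labelled data, use Theorem~\ref{thm:lab}(a). With concatenated data, use the METAL quartet test, which chooses the split with the largest product of the $\widehat s_P$. By \eqref{eq:theta}, \eqref{eq:hoeff} and \eqref{eq:gap} with $r=1$, it errs with probability at most $\epsilon$ once $m\ge Ke^{2\lambda_U\Delta}f^{-2}\log(1/\epsilon)$.

For the tree problem we use the short quartet theorem of \cite{ESSW}. Each internal edge of an unrooted binary tree has four subtrees around it. A \emph{short quartet} consists of one leaf from each subtree, chosen to be closest to the edge in number of edges. The theorem states that a set of correctly resolved quartets which contains all short quartets determines the tree, and that dyadic closure recovers the tree from this set in polynomial time.

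The leaves of a short quartet of $S$ are at most $2\log_2n+4$ branches apart. By \eqref{eq:theta}, all its pairs satisfy
\[
s_P\ge s_{\min}:=\frac{e^{-\lambda_Ug(2\log_2n+4)}}{1+2\lambda_U}\ge n^{-K}.
\]
If $m\ge n^K$, then by \eqref{eq:hoeff} every $\widehat s_P$ is within $s_{\min}/4$ of $s_P$, with probability at least $0.95$. Keep the quartets whose six pairs have $\widehat s_P\ge s_{\min}/2$. On this event we keep every short quartet, and every kept quartet has diameter at most $\Delta_n=\lambda_L^{-1}\log(4/s_{\min})\le K\log n$.

Resolve the kept quartets by the appropriate test above, with $\Delta_n$ in place of $\Delta$ and $\epsilon=n^{-4}/20$. Take a union bound over the nonrandom family of all quartets of diameter at most $\Delta_n$. The tree is then recovered with probability at least $0.9$, from $n^Km_*$ labelled loci or from $n^Kf^{-2}$ concatenated loci.

\medskip\noindent\underline{Upper bounds in (c).}
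Take $m=\lceil K_2(m_*+\log n)\rceil$ for the quartet problem, and $m=\lceil n^{K_2}m_*\rceil$ for the tree problem. Choose $K_2$ so large that the labelled method succeeds with probability at least $0.9$, and that the condition on $m$ in Theorem~\ref{thm:sort} holds with $\epsilon=0.1$.

In both cases $\log(10mk)\le K(\log n+\log(k/f))$. Since $\log(k/f)\ge\log8$, the condition on $n$ in Theorem~\ref{thm:sort} also holds, provided that the constant in the hypothesis of (c) is large enough. Run SMELT, put the recovered loci and their sites in random order, and apply the labelled method. This is a polynomial-time concatenation method, and it succeeds with probability at least $0.8$. \qed

\end{document}
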